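# Virtual digital arrays: Capacity-achieving beam alignment with two-bit phase shifters

Claude

*Autonomous unpublished manuscript*

**Abstract—** Millimeter wave (mmWave) radios align their beams with coarse phase shifters, from measurements corrupted by carrier frequency offset (CFO), phase noise and quantization. Training designs have therefore been limited to special matrices that the hardware is known to realize. This paper determines what a large phased array can realize. With any fixed number $q\ge3$ of phase values, a block of beams can emulate a matrix with independent, identically distributed (IID) columns, in amplitude and relative phase, up to one common spectral mask. This holds if and only if the second moment of the columns lies in an explicit polytope. Otherwise, the limiting error is the Bures distance to that polytope. As a consequence, the least number of training slots that locates $K$ off-grid paths with $N$ antennas is $(1+o(1))\log N/C$, where $C$ is a Shannon capacity. A two-bit array matches a fully digital array for one path under random-walk phase noise, and for any fixed number of paths under unknown CFO or complete phase incoherence.

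**Index Terms—** Beam alignment, spectral mask, low-resolution phase shifters, carrier frequency offset, phase noise, Gauss sums.

## I. Introduction

Beam alignment is a coding problem. Each direction is a message, and the responses of the training beams in that direction form its codeword. The transmitter, however, cannot choose this codebook freely, because it is the Fourier transform of weights from a small phase alphabet. Oscillator and converter impairments change which codebook is best. It is therefore not clear how much training a practical radio needs, or how much of that training is due to its phase shifters.

Existing methods construct particular realizable matrices. Swift-Link [1] shifts a Zadoff-Chu sequence across the array. This gives partial Fourier measurements of the channel multiplied by a unimodular *spectral mask*, and the order of the shifts provides robustness to CFO. Its analysis bounds the expected measurement energy, using $\mathcal O(KN\log N)$ slots in the worst case. The same paper regards IID Gaussian and Bernoulli matrices as unrealizable, and proposes masks for very coarse phase shifters as future work. FALP [2] obtains partial Fourier measurements from perfect binary arrays under perfect synchronization. Noncoherent methods [3], [4] discard the measured phase, and [5] realizes certain Grassmannian codes by antenna selection. Exact measurement thresholds are known for sparse recovery when the matrix is free of array constraints [6], [7].

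Sequence design has mainly addressed the magnitude of a single beam. A recent breakthrough shows that binary weights can make this magnitude asymptotically flat [8], [9]. In contrast, no finite alphabet can produce an ideal flat-top beam on a fixed sector [10]. These results do not control the phases between beams. Such phases are part of the codebook whenever the receiver retains some coherence between slots.

In this paper, we characterize the joint responses that a large phased array can produce. Our contributions are as follows.

- We show that Parseval's identity is the only obstruction to emulating a random codebook up to a common spectral mask, and we find the exact limiting error (Theorem 1).
- We prove that a single Walsh-Hadamard transform between two $q$-phase masks can emulate any unitary matrix (Theorem 2). This is the new tool that controls relative phases.
- We determine the first-order training overhead for off-grid multipath channels with CFO, phase noise and an arbitrary analog-to-digital converter (ADC) (Theorem 4). In the cases of Corollary 5, it equals that of a fully digital array.

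To pass from a finite group to a physical array, we adapt the chirp spreading and packing method of [8]. Our results are asymptotic in the array size. They give no useful convergence rate and do not cover one-bit phase shifters.

**Notation:** We write $\mathcal I_N=\{0,\dots,N-1\}$, $\mathbb T=\mathbb R/\mathbb Z\cong[0,1)$ and $e(t)=e^{\mathrm j2\pi t}$. The distance from $t$ to $\mathbb Z$ is $|t|_{\mathbb T}$. The set of $q$th roots of unity is $\mathbb Q_q$, where $q\geq 3$ is fixed. Finite sets and tori carry the uniform probability measure. We use $\|\cdot\|$ for the corresponding $L^2$ and operator norms, and $|\cdot|$ for the Euclidean norm. Operators act on vector-valued functions componentwise. Logarithms are natural.

## II. System and channel model

### A. System model

The transmitter has a uniform linear array of $N$ antennas. A block of $B$ beams is a map $\mathbf z:\mathcal I_N\to\mathbb Q_q^B$, whose $n$th component $z_n$ holds the weights used in slot $n$. Its *pattern* is

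$$\hat{\mathbf z}(\theta)=\frac1{\sqrt N}\sum_{i\in\mathcal I_N}\mathbf z[i]\,e(-i\theta),\qquad\theta\in\mathbb T .$$

By Parseval's identity,

$$\int_{\mathbb T}\hat{\mathbf z}\hat{\mathbf z}^*\,d\theta=\frac1N\sum_i\mathbf z[i]\mathbf z[i]^*\in\mathcal P_B:=\operatorname{conv}\{\mathbf b\mathbf b^*:\mathbf b\in\mathbb Q_q^B\}.\tag{1}$$

The polytope $\mathcal P_B$ contains $\mathbf 1\mathbf 1^T$. It also contains $\mathbf I$, the average of all $\mathbf b\mathbf b^*$.

### B. Channel model

The channel has a fixed number $K$ of paths. In slot $n\in\mathcal I_M$, the receiver observes

$$y[n]=\mathcal Q\Big(e^{\mathrm j(\epsilon n+\phi[n])}\sum_{k=1}^Kg_ku_k\,\hat z_n(\theta_k)+v[n]\Big).\tag{2}$$

The directions $\theta_k$ are uniform on $\mathbb T$, the gain phases $u_k$ are uniform on the unit circle, and $v[n]\sim\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. The phase noise $\phi[n]$ is the sum of the first $n+1$ terms of an IID sequence with any known law. This includes no phase noise, Wiener phase noise and IID uniform phases. The directions, gain phases, noise samples and phase increments are mutually independent.

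The ADC $\mathcal Q:\mathbb C\to\mathbb C$ is any Borel map. The state $s=(\epsilon,g_1,\dots,g_K)$ contains the CFO and the gain magnitudes. It is an unknown point of a known compact set $\mathcal S$.

Training is non-adaptive. Fix any sequence $A_N\to\infty$ with $A_N=N^{o(1)}$, and put $\Delta=A_N/N$. The receiver outputs $K$ directions, and it succeeds if every $\theta_k$ is within $\Delta$ of one of them. The tolerance is thus an arbitrarily slowly growing number of beamwidths. A sequence of schemes is *reliable* if its failure probability tends to zero uniformly over $\mathcal S$.

## III. Beyond virtual switching: Emulating arbitrary codebooks

Let $\nu$ be a law on $\mathbb C^B$ with finite second moment $\mathbf R_\nu=\mathbb E[\mathbf c\mathbf c^*]$. Divide $\mathbb T$ into $m$ equal sectors, draw $\mathbf c_0,\dots,\mathbf c_{m-1}$ IID from $\nu$, and set $\mathbf c(\theta)=\mathbf c_{\lfloor m\theta\rfloor}$. The emulation error is

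$$D_{m,N}=\min_{\mathbf z:\mathcal I_N\to\mathbb Q_q^B}\ \min_{|\Lambda|\equiv1}\ \|\hat{\mathbf z}-\Lambda\mathbf c\|.$$

The scalar function $\Lambda(\theta)$ is a spectral mask common to all $B$ beams. As in [1], it only rotates the unknown path gains.

The Bures distance between positive semidefinite matrices is

$$d(\mathbf R,\mathbf P)=\min_{\mathbf V\text{ unitary}}\|\mathbf R^{1/2}-\mathbf P^{1/2}\mathbf V\|_F .$$

It is the least value of $(\mathbb E|\mathbf c-\mathbf c'|^2)^{1/2}$ over random vectors with second moments $\mathbf R$ and $\mathbf P$ [11]. This value is attained for any given $\mathbf c$. Indeed, after enlarging the probability space, write $\mathbf c=\mathbf R^{1/2}\mathbf w$ with $\mathbb E[\mathbf w\mathbf w^*]=\mathbf I$, and take $\mathbf c'=\mathbf P^{1/2}\mathbf V\mathbf w$.

**Theorem 1.** *Fix $q\ge3$, $B$ and $\nu$. If $m\to\infty$ and $N/m^2\to\infty$, then*

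$$D_{m,N}\to\min_{\mathbf P\in\mathcal P_B}d(\mathbf R_\nu,\mathbf P)\quad\text{in probability}.$$

*In particular, the error vanishes if and only if $\mathbf R_\nu\in\mathcal P_B$.*

We prove the theorem in Sec. IV. It covers every matrix with IID entries of unit second moment, since entries with mean $\mu$ give $\mathbf R_\nu=|\mu|^2\mathbf 1\mathbf 1^T+(1-|\mu|^2)\mathbf I$. Gaussian, Bernoulli and on-off matrices are examples. It also covers columns drawn from any tight frame normalized to have $\mathbf R_\nu=\mathbf I$. In all these cases, phase quantization wastes a vanishing fraction of the power. The special case $B=1$, $\mathbf c\equiv1$ gives beams that are flat in mean square, as in [8].

## IV. Controlling relative phases: One transform for every unitary

### A. Can a Fourier transform act as any other matrix?

For $G=\mathbb F_{2^l}$, the Walsh-Hadamard transform is the unitary involution

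$$(\mathcal Wf)(\omega)=|G|^{-1/2}\sum_{x\in G}f(x)\,\xi_\omega(x),\qquad \xi_\omega(x)=(-1)^{\operatorname{Tr}(\omega x)}.$$

A map $\pi:G\to X$ is *$\delta$-balanced* if each fiber has measure between $(1-\delta)/|X|$ and $(1+\delta)/|X|$.

**Theorem 2.** *Let $X=\mathbb Z_2^n$, let $U$ be any unitary operator on $L^2(X)$, and let $\delta>0$. There are a field $G=\mathbb F_{2^l}$, $\delta$-balanced maps $\pi,\pi':G\to X$ and masks $\alpha,\beta:G\to\mathbb Q_q$ such that, for all $f\in L^2(X)$,*

$$\big\|\mathcal W\big(\alpha\cdot(f\circ\pi)\big)-\beta\cdot\big((Uf)\circ\pi'\big)\big\|\le\delta\|f\|.\tag{3}$$

*Proof.* See Appendix A. ∎

Long products of Fourier transforms and phase masks are known to give every unitary [12]. An array applies only one transform. Our proof uses Gauss sums to fold two transforms into a single larger one, and then repeats this step.

### B. From a finite group to the array

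The next result assigns each frequency of $G$ its own set of sectors.

**Theorem 3.** *Fix $G=\mathbb F_{2^l}$. Give the $m$ sectors IID uniform labels in $G$, and let $\kappa(\theta)$ be the label at $\theta$. Suppose that $m\to\infty$ and $N/m^2\to\infty$. There are maps $x:\mathcal I_N\to G$ and $\alpha':\mathcal I_N\to\mathbb Q_q$, depending on the labels, for which the beams $b_\omega=\alpha'\cdot(\xi_\omega\circ x)$ satisfy*

$$\max_{\omega\in G}\big\|\,|\hat b_\omega|-|G|^{1/2}\,\mathbb 1[\kappa=\omega]\,\big\|\to0\quad\text{in probability}.$$

*Proof.* See Appendix B. ∎

### C. Proof of Theorem 1

View $\hat{\mathbf z}$ and $\Lambda\mathbf c$ as random vectors on $\mathbb T$. The first has its second moment in $\mathcal P_B$ by (1). The second has second moment $m^{-1}\sum_i\mathbf c_i\mathbf c_i^*$, which tends to $\mathbf R_\nu$. Continuity of $d$ gives the lower bound.

For the upper bound, let $\mathbf P$ attain the minimum $d_0$. Couple $\mathbf c_0$ to a vector $\mathbf c'$ with second moment $\mathbf P$ and $\mathbb E|\mathbf c_0-\mathbf c'|^2=d_0^2$. Fix $\delta>0$. For a large $X=\mathbb Z_2^n$ with $|X|\ge B$, there are $\mathbf f:X\to\mathbb Q_q^B$ and $\mathbf h:X\to\mathbb C^B$ such that:

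- the law of $\mathbf h$ is within $\delta$ of that of $\mathbf c'$ in quadratic Wasserstein distance;
- the square roots of their second moments $\mathbf R_{\mathbf f}$ and $\mathbf R_{\mathbf h}$ are within $\delta$ of $\mathbf P^{1/2}$ in Frobenius norm.

The function $\mathbf f$ exists because $\mathbf P\in\mathcal P_B$.

Write $\mathbf f=\mathbf R_{\mathbf f}^{1/2}\mathbf w$ and $\mathbf h=\mathbf R_{\mathbf h}^{1/2}\mathbf w'$, where each of $\mathbf w,\mathbf w'$ has orthonormal components in $L^2(X)$. A unitary $U$ with $U\mathbf w=\mathbf w'$ satisfies $\|U\mathbf f-\mathbf h\|\le2\delta$. Apply Theorem 2 with a sufficiently small tolerance. Then $\mathbf F=\alpha\cdot(\mathbf f\circ\pi)$ takes values in $\mathbb Q_q^B$ and satisfies

$$\|\mathcal W\mathbf F-\beta\cdot(\mathbf h\circ\pi')\|\le3\delta.$$

Moreover, the law of $\mathbf h\circ\pi'$ is within $2\delta$ of that of $\mathbf c'$. We can therefore form IID pairs $(\mathbf c_i,\kappa_i)$, with $\kappa_i$ uniform on $G$, such that

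$$\mathbb E\big|(\mathcal W\mathbf F)(\kappa_i)-\beta(\kappa_i)\mathbf c_i\big|^2\le(d_0+5\delta)^2.\tag{4}$$

Apply Theorem 3 to these labels and define the $q$-phase weights

$$\mathbf z=\alpha'\cdot(\mathbf F\circ x)=|G|^{-1/2}\sum_{\omega}(\mathcal W\mathbf F)(\omega)\,b_\omega .$$

Let $\Lambda_0(\theta)$ be the phase factor of $\hat b_{\kappa(\theta)}(\theta)$. Then $\|\hat{\mathbf z}-\Lambda_0\cdot(\mathcal W\mathbf F)(\kappa)\|\to0$ in probability. With the mask $\Lambda=\Lambda_0\beta(\kappa)$, (4) and the law of large numbers give $D_{m,N}\le d_0+6\delta$ with probability tending to one. Since $\delta$ is arbitrary, the theorem follows. ∎

## V. The exact training overhead

### A. A capacity formula for phased arrays

Consider the first $B$ slots of (2), with the responses $\hat{\mathbf z}(\theta_k)$ replaced by IID vectors $\mathbf x_k\sim\nu$. Let $I_s$ denote mutual information in this channel, with the $u_k$ unknown. Define

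$$C=\sup_{B\ge1}\ \sup_{\nu:\,\mathbf R_\nu\in\mathcal P_B}\ \inf_{s\in\mathcal S}\ \min_{\emptyset\ne\mathcal K\subseteq\{1,\dots,K\}}\frac{I_s(\mathbf x_{\mathcal K};\mathbf y\mid\mathbf x_{\mathcal K^c})}{B|\mathcal K|}.\tag{5}$$

The phase shifters enter (5) only through a second-moment constraint.

**Theorem 4.** *Let $q\ge3$ and suppose that $C>0$. For every $0<R<C$, there are reliable schemes with deterministic $q$-phase training and $M=\log N/R+\mathcal O(1)$ slots. Conversely, all reliable schemes have $M\ge(1-o(1))\log N/C$.*

*Proof.* See Appendix C. ∎

### B. Do coarse phase shifters cost anything?

A fully digital array may use arbitrary complex weights with the same power in each slot. Let $\bar C$ be (5) with the constraint relaxed to $\operatorname{diag}(\mathbf R_\nu)=\mathbf 1$. The converse in Appendix C shows that a digital array needs at least $(1-o(1))\log N/\bar C$ slots.

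**Corollary 5.** *For every $q\ge3$, we have $C=\bar C$ in each of the following cases.*

*(a) $K=1$, the phase increments have any law, and $\mathcal Q(-y)=-\mathcal Q(y)$ almost everywhere.*

*(b) $K$ and $\mathcal Q$ are arbitrary, and the phase increments are zero or uniform on $[0,2\pi)$.*

*With no phase noise and an ideal ADC, for any range of CFO,*

$$C=\inf_{s\in\mathcal S}\min_{\mathcal K\ne\emptyset}\frac1{|\mathcal K|}\log\Big(1+\sum_{k\in\mathcal K}\frac{g_k^2}{\sigma^2}\Big).\tag{6}$$

*Proof.* Let $\mathbf R_\nu$ have unit diagonal.

(a) Multiply $\mathbf x\sim\nu$ by an independent diagonal matrix $\mathbf D$ of IID uniform signs, and call the new output $\mathbf y'$. The new input has second moment $\mathbf I$, and

$$I_s(\mathbf D\mathbf x;\mathbf y')=I_s(\mathbf D,\mathbf x;\mathbf y')\ge I_s(\mathbf x;\mathbf y'\mid\mathbf D)=I_s(\mathbf x;\mathbf y).$$

The last equality uses the symmetry of $\mathcal Q$ and of the noise.

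(b) Put $\tilde{\mathbf x}_k=u_k\mathbf x_k$. The law $\nu_n$ of $\tilde x_k[n]$ is circularly symmetric with unit variance. The channel from $\tilde{\mathbf x}$ to $\mathbf y$ is memoryless, so

$$I_s(\mathbf x_{\mathcal K};\mathbf y\mid\mathbf x_{\mathcal K^c})\le I_s(\tilde{\mathbf x}_{\mathcal K};\mathbf y\mid\tilde{\mathbf x}_{\mathcal K^c})\le\sum_nI_n,$$

where $I_n=I_s(\tilde x_{\mathcal K}[n];y[n]\mid\tilde x_{\mathcal K^c}[n])$.

Now use the law $(\bigotimes_n\nu_n)^{\otimes J}$, whose second moment is $\mathbf I$. If $\mathbf u$ is known, its information is $J\sum_nI_n$ by circular symmetry. By the chain rule and the Gaussian capacity bound, not knowing $\mathbf u$ costs at most

$$I_s(\mathbf u;\mathbf y\mid\mathbf x_1,\dots,\mathbf x_K)\le\sum_k\log(1+JBg_k^2/\sigma^2)=o(J),$$

uniformly in $s$. Hence $C=\bar C$.

In the setting of (6), $I_n\le\log(1+\sum_{k\in\mathcal K}g_k^2/\sigma^2)$, with equality for Gaussian inputs. ∎

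Formula (6) is the complex form of the threshold in [6] for synchronized, on-grid recovery with an unconstrained matrix. Thus CFO, off-grid directions and two-bit phase shifters together cost nothing to first order.

With phase noise, the best input need not be Gaussian. For one path of known strength, IID uniform phases and an ideal ADC, it has discrete amplitudes [13]. Theorem 1 lets the array produce such inputs, as well as codebooks with prescribed phase relations for partially coherent or quantized receivers.

## VI. Conclusions and future work

A common spectral mask lets a large phased array emulate every random codebook of fixed block length that Parseval's identity permits. This determines the first-order overhead of non-adaptive beam alignment under CFO, phase noise and quantization.

Several questions remain open. We do not know whether $C=\bar C$ for $K\ge2$ under Wiener phase noise, or whether Theorem 1 holds with more than $\sqrt N$ sectors. One-bit arrays impose a conjugate symmetry and need a separate treatment. Finally, our construction uses a tower of finite fields, so practical designs will require a much more economical form of Theorem 2.

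## Appendix A: Proof of Theorem 2

Call a finite set $\mathcal A\subset\mathbb Z^r\setminus\{0\}$ *spread* if no two of its elements are proportional. For multiplicative characters $\chi=(\chi_1,\dots,\chi_r)$ of $\mathbb F_{2^l}$, put

$$\chi^{\mathbf a}=\prod_i\chi_i^{a_i},\qquad \mathfrak g(\chi^{\mathbf a})=2^{-l/2}\sum_{x\ne0}\chi^{\mathbf a}(x)(-1)^{\operatorname{Tr}x}.$$

We use the following result of Rojas-León [14, Theorem 1], which extends work of Katz.

> If $\mathcal A$ is spread and $\chi$ ranges over the tuples with $\chi^{\mathbf a}\ne1$ for all $\mathbf a\in\mathcal A$, then the vectors $(\mathfrak g(\chi^{\mathbf a}))_{\mathbf a\in\mathcal A}$ become equidistributed on the product of unit circles as $l\to\infty$.

**Lemma 1.** *Let $H=\mathbb Z_2^n$, $k\ge1$ and $\delta>0$. For some $r$, there are step functions $\rho:\mathbb T^r\to H$ and $\psi_1,\dots,\psi_k:\mathbb T^r\to\mathbb Q_q$, with $\rho$ uniformly distributed, such that the following holds. For each $i$ and each character $\xi$ of $H$, the function $\psi_i\cdot(\xi\circ\rho)$ is within $\delta$ of its Fourier projection onto a finite set $\mathcal A_{i,\xi}$. These sets are disjoint and their union is spread.*

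*Proof.* Take $n$ coordinates followed by $k$ groups of $n'$ coordinates. Let $\rho(\mathbf t)=(\lfloor2t_1\rfloor,\dots,\lfloor2t_n\rfloor)$. Let $\psi_i$ be the product of $e(\lfloor qt\rfloor/q)$ over the coordinates $t$ in group $i$.

The parities of any frequency of $\xi\circ\rho$ determine $\xi$. The frequencies of $e(\lfloor qt\rfloor/q)$ lie in $1+q\mathbb Z$, and the frequency $1$ has a nonzero coefficient. Hence the functions $\psi_i\cdot(\xi\circ\rho)$ have disjoint spectra.

The spectral energy of each function is a product measure. For large $n'$, all but $\delta^2$ of it lies on a finite set $\mathcal A_{i,\xi}$ of vectors having an entry equal to $1$. Two such integer vectors are proportional only if they are equal or opposite. They cannot be opposite, because $-1\not\equiv1\pmod q$. ∎

Call a finite family $\{U_i\}$ of unitaries on $L^2(X)$ *realizable* if, for every $\delta>0$, (3) holds for all $U_i$ with common $G,\pi,\pi'$ and individual masks $\alpha_i,\beta_i$. A *multiplier* is a unitary that has every character as an eigenvector.

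**Lemma 2.** *Every finite family of multipliers on $H=\mathbb Z_2^n$ is realizable.*

*Proof.* Write $T_i\xi=\mu_i(\xi)\xi$ and apply Lemma 1. For fixed $\mathbf a\ne0$, the fraction of tuples with $\chi^{\mathbf a}=1$ is at most $|\mathbf a|/(2^l-1)$. By the equidistribution result and a diagonal argument, we can choose one tuple $\chi$ for each large $l$ so that:

- $\mathfrak g(\chi^{\mathbf a})\to\mu_i(\xi)$ for every $\mathbf a\in\mathcal A_{i,\xi}$;
- for every fixed $\mathbf a\ne0$, eventually $\chi^{\mathbf a}\ne1$.

Define $\mathbf t:G\to\mathbb T^r$ by $e(t_i(x))=\chi_i(x)$ for $x\ne0$, and $\mathbf t(0)=0$. By Weyl's criterion, $\mathbf t$ and $-\mathbf t$ become equidistributed. For $\mathbf a\in\mathcal A_{i,\xi}$, the substitution $x\mapsto x/\omega$ gives

$$\mathcal W\big[e(\mathbf a\cdot\mathbf t)\big]=\mathfrak g(\chi^{\mathbf a})\,e(-\mathbf a\cdot\mathbf t)+o(1)\quad\text{in }L^2(G),\tag{7}$$

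where the error comes only from $x=0$ and $\omega=0$.

Let $h=\psi_i\cdot(\xi\circ\rho)$, and let $h_0$ be its projection onto $\mathcal A_{i,\xi}$. Since $|h-h_0|^2$ is Riemann integrable, $\|(h-h_0)(\pm\mathbf t)\|\le\delta+o(1)$. Applying (7) to $h_0$ gives

$$\|\mathcal W[h(\mathbf t)]-\mu_i(\xi)h(-\mathbf t)\|\le2\delta+o(1).$$

Take $\pi=\rho(\mathbf t)$, $\pi'=\rho(-\mathbf t)$, $\alpha_i=\psi_i(\mathbf t)$ and $\beta_i=\psi_i(-\mathbf t)$. The two maps are asymptotically balanced. Expanding $f$ in characters gives (3) with error at most $|H|^{1/2}(2\delta+o(1))\|f\|$, and $\delta$ is arbitrary. ∎

**Lemma 3.** *If $\{U_i\}$ is realizable, then so is every finite family of operators $V=U_j^{-1}DU_i$, where $D$ is multiplication by an arbitrary unimodular function.*

*Proof.* Realize $\{U_i\}$ on $G$ with tolerance $\delta$. Put $E_if=\alpha_i\cdot(f\circ\pi)$ and $E_i'f=\beta_i\cdot(f\circ\pi')$, so that $\|\mathcal WE_i-E_i'U_i\|\le\delta$.

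For a given $V$, let $D'$ be multiplication by $\beta_j\bar\beta_i\cdot(D\circ\pi')$. Then $D'E_i'=E_j'D$, and $T_V=\mathcal WD'\mathcal W$ is a multiplier on the additive group of $G$. With each approximation accurate to $\delta$,

$$T_VE_i\approx\mathcal WD'E_i'U_i=\mathcal WE_j'U_jV\approx\mathcal W\mathcal WE_jV=E_jV.$$

Now apply Lemma 2 to the family $\{T_V\}$. It gives a new field with transform $\tilde{\mathcal W}$, common maps $\tilde\pi,\tilde\pi'$ to $G$, and operators $\tilde E_V,\tilde E_V'$ with $\|\tilde{\mathcal W}\tilde E_V-\tilde E_V'T_V\|\le\delta$. All the $E$ operators have norm at most $\sqrt{1+\delta}$, so

$$\|\tilde{\mathcal W}\tilde E_VE_i-\tilde E_V'E_jV\|=\mathcal O(\delta).$$

This is (3) with maps $\pi\circ\tilde\pi$ and $\pi\circ\tilde\pi'$, which are $\mathcal O(\delta)$-balanced and do not depend on $V$. The masks are products of $\mathbb Q_q$-valued functions. ∎

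To finish, let $\mathcal U_0$ be the group of multipliers on $X$. Let $\mathcal U_{i+1}$ consist of all $U^{-1}DU'$ with $U,U'\in\mathcal U_i$ and $D$ diagonal unitary. By Lemmas 2 and 3, every finite subset of every $\mathcal U_i$ is realizable. Each $\mathcal U_i$ contains the identity and is closed under inversion, and $\mathcal U_i\mathcal U_i\subseteq\mathcal U_{i+1}$. Their union is therefore a group containing all multipliers and all diagonal unitaries.

The complexified Lie algebra of its closure contains the diagonal matrix units $\mathbf E_{aa}$ and the matrix $\mathbf 1\mathbf 1^T$. For $a\ne b$,

$$[\mathbf E_{aa},[\mathbf E_{bb},\mathbf 1\mathbf 1^T]]=-\mathbf E_{ab}-\mathbf E_{ba},\qquad[\mathbf E_{aa},\mathbf E_{ab}+\mathbf E_{ba}]=\mathbf E_{ab}-\mathbf E_{ba}.$$

The algebra thus contains every matrix, and the closure is the full unitary group. Since (3) allows an arbitrarily small error, a limit of realizable unitaries is realizable. This proves Theorem 2. ∎

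## Appendix B: Proof of Theorem 3

Lemmas 5 and 6 adapt the curvature tuning and hypergraph packing of [8]. Here the intervals must fall in sectors with prescribed labels, and the number of sectors grows with $N$. We need only mean-square estimates, and we give the full argument.

**Lemma 4.** *(i) For integers $|\lambda|\to\infty$, the function $e(\lambda\tau^2/2)$ on $[0,1)$ is within $o(1)$ in $L^2$ of a trigonometric polynomial with $|\lambda|$ terms, all of magnitude $|\lambda|^{-1/2}$.*

*(ii) Let $0<|b|\le1/2$ and $L|b|\to\infty$. The pattern of the length-$L$ sequence $e(bi^2/2L)$ has magnitude within $o(1)$ in $L^2$ of $|b|^{-1/2}$ times the indicator of the interval between $0$ and $b$.*

*Proof.* Fix $\eta>0$. Completing the square and using the Fresnel integral gives

$$\Big|\int_0^1e(\lambda\tau^2/2-\omega\tau)\,d\tau\Big|=(1+o(1))|\lambda|^{-1/2},$$

uniformly for $\omega/\lambda\in[\eta,1-\eta]$. These frequencies carry energy $1-2\eta+o(1)$, and Parseval's identity bounds the rest. Letting $\eta\to0$ proves (i).

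In (ii), for $\theta$ between $0$ and $b$, the phase $bi^2/2L-i\theta$ has a monotone derivative of size at most $1/2$. Its exponential sum therefore differs from the corresponding integral by $\mathcal O(1)$ [15, Lemma 4.8]. The same argument now applies with $\lambda=bL$ and $\omega=L\theta$. ∎

**Lemma 5.** *For every $\delta>0$, there are $r$, measurable maps $\rho:\mathbb T^r\to G$ and $\psi:\mathbb T^r\to\mathbb Q_q$, a spread set $\mathcal A=\bigsqcup_{\omega\in G}\mathcal A_\omega$ and a vector $\mathbf v\in\mathbb Z^r$ with the following properties. All $\lambda_{\mathbf a}=|\mathbf a\cdot\mathbf v|$ are positive. With $w_{\mathbf a}=\lambda_{\mathbf a}/\sum_{\mathbf b\in\mathcal A}\lambda_{\mathbf b}$, there are coefficients satisfying $|\gamma_{\mathbf a}|^2=|G|w_{\mathbf a}$ and*

$$\Big\|\psi\cdot(\xi_\omega\circ\rho)-\sum_{\mathbf a\in\mathcal A_\omega}\gamma_{\mathbf a}e(\mathbf a\cdot\mathbf t)\Big\|\le\delta\quad\text{for all }\omega.\tag{8}$$

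*Proof.* Start from Lemma 1 with $k=1$. Normalize each projection to unit norm and discard zero coefficients. Call the remaining frequency set $\mathcal A^0$ and the coefficients $\gamma^0_{\mathbf a}$.

As $\mathcal A^0$ is spread, there is a real vector $\mathbf n_{\mathbf a}$ orthogonal to $\mathbf a$ and to no other element of $\mathcal A^0$. Put

$$\mathbf v_{\mathbf a}=\mathbf n_{\mathbf a}+\eta\,\frac{|\gamma^0_{\mathbf a}|^2}{\prod_{\mathbf b\ne\mathbf a}|\mathbf a\cdot\mathbf n_{\mathbf b}|}\,\frac{\mathbf a}{|\mathbf a|^2}.$$

As $\eta\downarrow0$, we have $\prod_{\mathbf b}|\mathbf a\cdot\mathbf v_{\mathbf b}|=(1+o(1))\eta|\gamma^0_{\mathbf a}|^2$. Rational approximation and scaling give integer vectors $\mathbf v_0,\dots,\mathbf v_n$ and a constant $\Gamma>0$ with

$$\prod_{i=0}^n|\mathbf a\cdot\mathbf v_i|=(1+\mathcal O(\delta))\,\Gamma|\gamma^0_{\mathbf a}|^2,\qquad\mathbf a\in\mathcal A^0.\tag{9}$$

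Introduce variables $\tau_1,\dots,\tau_n\in[0,1)$ and a large integer $Z$. Compose all functions with

$$(\mathbf t,\boldsymbol\tau)\mapsto\mathbf t+\frac Z2\sum_{i=1}^n\mathbf v_i\tau_i^2 .$$

This map preserves measure, and hence the approximation errors. By Lemma 4(i), up to an error that vanishes as $Z\to\infty$, the term at $\mathbf a$ splits into $n_{\mathbf a}=\prod_{i\ge1}Z|\mathbf a\cdot\mathbf v_i|$ terms. They have frequencies $(\mathbf a,\mathbf k)$ and squared magnitudes $|\gamma_{\mathbf a}^0|^2/n_{\mathbf a}$.

The new frequency set is spread, since proportional elements must have the same $\mathbf a$ and so be equal. Take $\mathbf v=(\mathbf v_0,\mathbf 0)$. By (9) and $\sum_{\mathbf a}|\gamma^0_{\mathbf a}|^2=|G|$,

$$w_{(\mathbf a,\mathbf k)}=\frac{|\mathbf a\cdot\mathbf v_0|}{\sum_{\mathbf b\in\mathcal A^0}n_{\mathbf b}|\mathbf b\cdot\mathbf v_0|}=(1+\mathcal O(\delta))\frac{|\gamma^0_{\mathbf a}|^2}{n_{\mathbf a}|G|}.$$

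Adjusting the magnitudes to their required values costs $\mathcal O(\delta)$. Rescaling $\delta$ proves the lemma. ∎

We use Pippenger's theorem in the following form [16, Theorem 4.7.1].

> Fix $k\geq2$, and consider $k$-uniform hypergraphs on $n\ge D\to\infty$ vertices. Suppose that all but $o(n)$ degrees are $(1+o(1))D$, all degrees are $\mathcal O(D)$, and every pair of vertices lies in $o(D)$ edges. Then some matching covers all but $o(n)$ vertices.

The cited statement gives a cover of the non-isolated vertices by $(1+o(1))n/k$ edges. Deleting overlapping edges leaves the matching.

**Lemma 6.** *Let $\mathcal A,\mathbf v,w$ be as in Lemma 5. Give the sectors IID labels $\kappa'\in\mathcal A$ with law $w$. If $m\to\infty$ and $N/m^2\to\infty$, there is a random sequence $\mathbf t:\mathcal I_N\to\mathbb T^r$, with each $\mathbf t[i]$ uniform, such that*

$$\mathbb E\,\big\|\,|\widehat{e(\mathbf a\cdot\mathbf t)}|-w_{\mathbf a}^{-1/2}\mathbb 1[\kappa'=\mathbf a]\,\big\|^2\to0\qquad\text{for all }\mathbf a\in\mathcal A.$$

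*Proof.* Let $k=|\mathcal A|\ge2$ and $\varrho=1/\sum_{\mathbf a}\lambda_{\mathbf a}$. Choose a prime $p$ with $m=o(p)$ and $p=o(\sqrt N)$.

In each sector, with label $\mathbf a$, independently choose a uniform residue modulo $\lambda_{\mathbf a}$. Put into $X_{\mathbf a}$ all $x\in\mathcal I_p$ with this residue for which $x/p$ lies in the sector. Then $\Pr(x\in X_{\mathbf a})=\varrho$, and such events are independent across sectors. In particular, $|X_{\mathbf a}|=(1+o(1))\varrho p$ with probability tending to one.

Attach to $x\in X_{\mathbf a}$ the interval between $x/p$ and $(x+\mathbf a\cdot\mathbf v)/p$. Within a sector these intervals have disjoint interiors, and at most one leaves the sector.

Choose an integer $r\times2$ matrix $\boldsymbol\Pi$ for which the vectors $\boldsymbol\Pi^T\mathbf a$ are pairwise linearly independent. This only requires avoiding the zeros of a nonzero polynomial. For large $p$, the forms $\ell_{\mathbf a}(\mathbf y)=\mathbf a\cdot\boldsymbol\Pi\mathbf y$ on $\mathbb F_p^2$ are pairwise linearly independent.

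Form a hypergraph on $\bigcup_{\mathbf a}X_{\mathbf a}$, with an edge $\{\ell_{\mathbf a}(\mathbf y)\}_{\mathbf a}$ whenever $\ell_{\mathbf a}(\mathbf y)\in X_{\mathbf a}$ for all $\mathbf a$. Degrees are at most $p$, and two vertices share at most one edge. The degree of $x\in X_{\mathbf a}$ is

$$d_{\mathbf a}(x)=\#\{\mathbf y:\ell_{\mathbf a}(\mathbf y)=x,\ \ell_{\mathbf b}(\mathbf y)\in X_{\mathbf b}\text{ for all }\mathbf b\ne\mathbf a\}.$$

Take $x$ uniform on $\mathbb F_p$, and take $\mathbf y,\mathbf y'$ independently and uniformly on the line $\ell_{\mathbf a}=x$. The $2k-2$ points $\ell_{\mathbf b}(\mathbf y),\ell_{\mathbf b}(\mathbf y')$ with $\mathbf b\ne\mathbf a$ are uniform and pairwise independent. They lie in distinct sectors with probability $1-\mathcal O(1/m)$. Hence

$$\mathbb E\big[(d_{\mathbf a}(x)/p)^i\big]=\varrho^{i(k-1)}+\mathcal O(1/m),\qquad i=1,2.$$

By Markov's inequality, with probability tending to one, all but $o(p)$ degrees are $(1+o(1))\varrho^{k-1}p$. Pippenger's theorem then gives a matching with $(1+o(1))\varrho p$ edges. Delete the at most $m$ edges having an interval that leaves its sector. Let $\mathbf y_0,\dots,\mathbf y_{H-1}$ generate the remaining edges.

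Put $L=\lfloor N/H\rfloor$. With independent uniform $\boldsymbol\zeta_h\in\mathbb T^r$, define

$$\mathbf t[hL+i]=\boldsymbol\zeta_h+\frac{i\,\boldsymbol\Pi\mathbf y_h}p+\frac{i^2\mathbf v}{2Lp},\qquad h\in\mathcal I_H,\ i\in\mathcal I_L.$$

Choose the remaining $o(N)$ entries uniformly. On the exceptional event above, choose all entries uniformly. This event contributes $o(1)$, because the error in the lemma is bounded.

Since $L/p\to\infty$, Lemma 4(ii) applies to every block of $e(\mathbf a\cdot\mathbf t)$. Up to an error of energy $o(L/N)$, block $h$ contributes a function supported on the interval attached to $\ell_{\mathbf a}(\mathbf y_h)$, with magnitude

$$\sqrt{Lp/(N\lambda_{\mathbf a})}=(1+o(1))\,w_{\mathbf a}^{-1/2}.$$

The phases $e(\mathbf a\cdot\boldsymbol\zeta_h)$ are independent and centered, so the sum of the errors has expected energy $o(1)$. The intervals are disjoint and have total length $H\lambda_{\mathbf a}/p=w_{\mathbf a}+o(1)$. They lie in $\{\kappa'=\mathbf a\}$, whose measure tends to $w_{\mathbf a}$. This proves the lemma. ∎

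We now prove Theorem 3. Taking norms in (8) gives $\sum_{\mathbf a\in\mathcal A_\omega}w_{\mathbf a}=(1+\mathcal O(\delta))/|G|$. We can therefore couple the two labelings, independently across sectors, so that $\Pr(\kappa'\notin\mathcal A_\kappa)=\mathcal O(\delta)$.

Take $x=\rho(\mathbf t)$ and $\alpha'=\psi(\mathbf t)$, with $\mathbf t$ from Lemma 6. As each $\mathbf t[i]$ is uniform, $b_\omega$ differs from $\sum_{\mathbf a\in\mathcal A_\omega}\gamma_{\mathbf a}e(\mathbf a\cdot\mathbf t)$ by expected energy at most $\delta^2$. By Lemma 6, the pattern of this sum has magnitude $|G|^{1/2}\mathbb 1[\kappa'\in\mathcal A_\omega]$, up to $o(1)$ in mean square.

The expected squared error in Theorem 3 is thus $\mathcal O_G(\delta)+o(1)$. Choose the best $(x,\alpha')$ for each labeling $\kappa$ and let $\delta\to0$. ∎

## Appendix C: Proof of Theorem 4

### A. Converse

Fix a training block $\mathbf z$ of $M$ beams. The vectors $\mathbf x_k=\hat{\mathbf z}(\theta_k)$ are IID, and their second moment lies in $\mathcal P_M$ by (1). If $\boldsymbol\theta_{\mathcal K}$ were independent of $(\mathbf y,\boldsymbol\theta_{\mathcal K^c})$, success would have probability at most $(2K\Delta)^{|\mathcal K|}$. With failure probability $P_e$, data processing for relative entropy gives

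$$I_s(\mathbf x_{\mathcal K};\mathbf y\mid\mathbf x_{\mathcal K^c})=I_s(\boldsymbol\theta_{\mathcal K};\mathbf y\mid\boldsymbol\theta_{\mathcal K^c})\ge(1-P_e)|\mathcal K|\log\frac1{2K\Delta}-\log2$$

for all $s$ and $\mathcal K$. Hence $MC\ge(1-o(1))\log N$. For digital weights the second moment has unit diagonal, and the same argument applies with $\bar C$.

### B. Hashing directions into sectors

Let $T=\lceil1/\Delta\rceil$ and $m=\lfloor A_N^{1/3}\rfloor$. Choose integers $b_0\to\infty$ so slowly that $20b_0^2\le m$ and $b_0!=o(T)$. Let $L$ be uniform on the integers in $[1,T]$ that are coprime to $b_0!$.

**Lemma 7.** *Uniformly over $|\vartheta|_{\mathbb T}\ge1/T$, we have $\Pr(|L\vartheta|_{\mathbb T}\le1/m)\to0$.*

*Proof.* By Mertens' theorem, the number of allowed values of $L$ is of order $T/\log b_0$. It suffices to show that at most $T/b_0+1$ of them satisfy $|L\vartheta|_{\mathbb T}\le1/m$.

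Suppose that more do. Then two of them differ by at most $b_0$, so $\vartheta=a/b+\beta$ with $\gcd(a,b)=1$, $b\le b_0$ and $|\beta|\le2/m$.

If $|\beta|<1/(2b_0T)$, then $b\ge2$. Every allowed $L$ then has $|L\vartheta|_{\mathbb T}\ge1/(2b_0)>1/m$, a contradiction.

If $|\beta|\ge1/(2b_0T)$, note that $L\beta$ must be within $1/m$ of $b^{-1}\mathbb Z$. The number of such $L$ is at most

$$(Tb_0|\beta|+2)\frac4{m|\beta|}\le\frac{20b_0T}m\le\frac T{b_0},$$

again a contradiction. ∎

### C. Training

Choose $B$, $\nu$ and $\eta>0$ such that $\mathbf R_\nu\in\mathcal P_B$ and

$$I_s(\mathbf x_{\mathcal K};\mathbf y\mid\mathbf x_{\mathcal K^c})>|\mathcal K|BR+4\eta$$

for all $s$ and nonempty $\mathcal K$. Let $p_s(\mathbf y\mid\mathbf x_1,\dots,\mathbf x_K)$ be the density of the channel of Sec. V-A with respect to its noise-only output law.

We use $J=\lceil\log N/(BR)\rceil$ independently generated blocks. For each block, independently draw $L$ as above, a uniform shift $r\in\mathcal I_T$, and a codebook $\mathbf c$ with $m$ IID columns from $\nu$. Put $N_1=\lfloor(N-T)/L\rfloor$, which is at least $A_N/3$ for large $N$.

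Let $\tilde{\mathbf z}$ be the best emulation of $\mathbf c$ of length $N_1$. Let $w$ be the $q$-phase sequence of length $L$ that minimizes $\||\hat w|-1\|$. Set

$$\mathbf z[r+Li+i']=\tilde{\mathbf z}[i]\,w[i'],\qquad i\in\mathcal I_{N_1},\ i'\in\mathcal I_L,$$

and give the remaining at most $2T=o(N)$ antennas the weight $\mathbf 1$. Up to $o(1)$ in $L^2$, the pattern is $\sqrt{LN_1/N}\,e(-r\theta)\hat w(\theta)\hat{\tilde{\mathbf z}}(L\theta)$.

We have $N_1/m^2\to\infty$, and $L\to\infty$ in probability. Theorem 1 therefore applies to both factors. For uniform $\theta$,

$$\hat{\mathbf z}(\theta)-e(-r\theta)\Lambda(\theta)\mathbf c(L\theta)\to0\quad\text{in probability},\tag{10}$$

where the mask $\Lambda$ does not depend on $r$.

For almost every $\boldsymbol\theta$, Weyl's theorem shows that $(e(-r\theta_k))_k$ converges in law to $K$ independent uniform phases. We can couple it to such phases with vanishing error, independently of $(L,\mathbf c)$. These phases absorb the masks, the $u_k$, and the oscillator phase accumulated before the block.

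By Pinsker's inequality, shifting the noiseless signal by $\mathbf d$ changes the output law by at most $|\mathbf d|/\sigma$ in total variation. Together with (10), this gives a set of *good* $\boldsymbol\theta$, independent of $s$ and of probability $1-o(1)$, on which the following statements hold uniformly.

1. The directions are more than $3\Delta$ apart.
2. Given $\boldsymbol\theta$, $\mathbf u$ and all earlier blocks, the law of $(L,\mathbf c,\mathbf y)$ in a block is within $o(1)$ in total variation of the *reference law*, under which $\mathbf y\sim p_s(\cdot\mid\mathbf c(L\theta_1),\dots,\mathbf c(L\theta_K))$.
3. With probability $1-o(1)$ over $L$, rounding $\theta_k$ to the grid $N^{-1}\mathbb Z$ does not change the sector of $L\theta_k$.

The last property follows from $mT/N\to0$.

### D. Decoding

We use threshold tests on information densities, as in [7]. Define the bounded scores

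$$\iota_{s,\mathcal K}(\mathbf x_1,\dots,\mathbf x_K,\mathbf y)=\log\Big(\eta+\min\Big\{U_s,\ \frac{p_s(\mathbf y\mid\mathbf x_1,\dots,\mathbf x_K)}{\int p_s(\mathbf y\mid\mathbf x'_{\mathcal K},\mathbf x_{\mathcal K^c})\,\nu^{\otimes\mathcal K}(d\mathbf x'_{\mathcal K})}\Big\}\Big),$$

with undefined ratios set to zero. For every $\mathbf y$ and $\mathbf x_{\mathcal K^c}$,

$$\int e^{\iota_{s,\mathcal K}}\,\nu^{\otimes\mathcal K}(d\mathbf x_{\mathcal K})\le1+\eta.\tag{11}$$

By monotone convergence, a large $U_s$ gives $\mathbb E_s\iota_{s,\mathcal K}>|\mathcal K|BR+4\eta$ for all nonempty $\mathcal K$. The joint input-output law is continuous in $s$ in total variation. By compactness, there is a finite $\mathcal S_0\subseteq\mathcal S$ such that every $s$ has an $s_0\in\mathcal S_0$ with

$$\mathbb E_s\iota_{s_0,\mathcal K}>|\mathcal K|BR+4\eta\quad\text{for all nonempty }\mathcal K.\tag{12}$$

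A *candidate* is a $K$-tuple $\boldsymbol\theta'$ of grid points that are pairwise more than $2\Delta$ apart. Its scores in a block are computed with $\mathbf x_k=\mathbf c(L\theta_k')$. The decoder outputs any candidate for which, for some $s_0\in\mathcal S_0$ and all nonempty $\mathcal K$, the average of $\iota_{s_0,\mathcal K}$ over the blocks is at least $|\mathcal K|BR+3\eta$.

Fix a good $\boldsymbol\theta$. Its rounding is a candidate. By Lemma 7, the points $L\theta_k$ occupy distinct sectors with probability $1-o(1)$. Properties 2 and 3 and (12) show that, given the past, the scores of this candidate have conditional means at least $|\mathcal K|BR+4\eta-o(1)$. By Azuma's inequality, it is rejected with probability at most $N^{-c}$ for some $c>0$.

For any candidate $\boldsymbol\theta'$, let $\mathcal K$ index its entries that are farther than $\Delta$ from every true direction. If $\mathcal K=\emptyset$, separation forces the entries to match distinct paths, so the candidate is a success.

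Suppose that $\mathcal K\ne\emptyset$. By Lemma 7, with probability $1-o(1)$, each $L\theta_k'$ with $k\in\mathcal K$ lies in a sector used by no other entry and no true direction. Under the reference law, the corresponding codewords are then IID and independent of $\mathbf y$ and of the other entries' codewords. By (11) and boundedness of the scores,

$$\mathbb E[e^{\iota_{s_0,\mathcal K}}\mid\text{past}]\le1+\eta+o(1)\le e^{2\eta}.$$

Markov's inequality bounds the acceptance probability by $|\mathcal S_0|N^{-|\mathcal K|}e^{-\eta J}$. At most $N^{|\mathcal K|}(K(2A_N+1))^K=N^{|\mathcal K|+o(1)}$ candidates have a given $\mathcal K$. The total failure probability on good directions is therefore at most $N^{-c'}$ for some $c'>0$, uniformly in $s$.

It remains to fix the training. Take an $M^{-2}$-net of $\mathcal S$, which has $(\log N)^{\mathcal O(1)}$ points. Summing the last bound over the net shows that one realization of the training has vanishing failure probability at all net points. Moving $s$ by $M^{-2}$ changes the entire noiseless signal by $\mathcal O(M^{-1/2})$ in root mean square, and hence changes the failure probability by $o(1)$. This training is reliable on all of $\mathcal S$, and it uses $M=JB=\log N/R+\mathcal O(1)$ slots. ∎
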